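\documentclass[twoside,11pt]{amsart}

\usepackage{amsmath}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title[A short proof for soft-clipping schemes]{A Short Convergence Proof for Stochastic Component-Wise Soft-Clipping Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Soft clipping stabilizes stochastic gradient descent by damping large gradients, at the price of a bias. Williamson, Eisenmann and Stillfjord proved that a large class of such schemes converges on smooth non-convex problems, provided that the iterates have bounded third moments. Their proof rests on three lemmas and treats two noise models separately, each with its own error constant.

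We prove their theorem from a single one-step estimate. The error of a step is a product of three affine functions of the distance to a minimizer, and H\"older's inequality bounds its expectation in one line. The resulting constant is at most their first constant, and it equals their second when the noise vanishes at the minimizer. Almost sure convergence and the rate in the strongly convex case follow in a few more lines.
\end{abstract}

\maketitle

\section{Introduction}
The subject of this note is the minimization problem
\begin{equation*}
  w_* \in \arg\min_{w \in \R^d} F(w), \qquad F(w) = \E[f(w,\xi)],
\end{equation*}
where $\xi$ is a random variable and $F$ is smooth but need not be convex. In supervised learning, $\xi$ selects a batch of data and $f(w,\xi)$ is the loss of the parameters $w$ on that batch.

\emph{Stochastic gradient descent} (SGD), which goes back to \citet{RM}, moves from $w_k$ to $w_k - \alpha_k \nabla f(w_k,\xi_k)$. One large gradient can throw this iteration far off course, so gradients are often damped before they are used. \citet{WES} describe many ways of doing so by the formula
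\begin{equation}\label{eq:method}
\begin{split}
  w_{k+1} &= w_k - \alpha_k G\big(\nabla f(w_k,\xi_k),\alpha_k\big),\\
  G(x,\alpha) &= x - \alpha H(x,\alpha),
\end{split}
\end{equation}
in which $G$ grows at most linearly in $x$ and $H$ at most quadratically. Their main result, Theorem~4 of that paper, bounds $\min_{k \le K} \E[\|\nabla F(w_k)\|^2]$ explicitly for arbitrary step sizes. Our aim is a simpler proof of this bound, with no added hypothesis and no loss in the constants.

\section{Related Works}
Gradient clipping for neural networks is discussed in \citet{Pascanu}, and a soft version appears in \citet{Zhang}. \citet{ES} study essentially the same soft version under the name tamed SGD. They observe that it differs from SGD by a term of second order in the step size, and they analyze it on strongly convex problems by means of a priori moment bounds. Both ideas underlie the framework \eqref{eq:method}. For related schemes with momentum, \citet{WS} obtain almost sure convergence from dynamical systems theory.

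The usual route to non-convex bounds for SGD is to sum a one-step descent inequality, see \citet{GL} and \citet{BCN}. It has been extended to biased gradients by \citet{AS} and \citet{DMSR}, among others. These extensions restrict the step size and control the gradient estimator in terms of $\|\nabla F\|^2$ and $F - F(w_*)$, so they do not contain the theorem considered here. In our setting, the second moment of the stochastic gradient may grow with the squared distance to $w_*$. This is a condition of Blum--Gladyshev type; see \citet{AMW} for its history.

The only earlier proof of the theorem that we know of is the one in \citet{WES}, and it is the one we compare with.

\section{Contributions}
The original proof has a one-step lemma for bounded noise at $w_*$, a second one for vanishing noise at $w_*$, and a third lemma on the lower moments of the iterates. We replace all three by Lemma~\ref{lem:step}, whose proof consists of three displayed inequalities. It has no case distinction, it estimates the stochastic gradient once, and it never uses a lower moment of the iterates. It also gives a constant which is up to a factor of two smaller.

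We keep the classical outline of a descent inequality followed by a telescoping sum. Our first inequality, \eqref{eq:pointwise}, is not new either: \citet{WES} use it at the start of the proof of their Lemma~2, for vanishing noise. The simplification lies in the treatment of the error term, which we keep as a product and estimate through the norms of its factors.

We also derive the other convergence results of \citet{WES} directly, by standard devices. Monotone convergence gives the almost sure statement. An induction in the manner of \citet{Chung} and \citet[Theorem~4.7]{BCN} gives the strongly convex rate, without the product estimates that the original proof imports from \citet{ES}. Two of these secondary statements differ from the printed ones, as explained in Remark~\ref{rem:printed}.

\section{Setting}
We summarize the hypotheses here and state them formally in Appendix~\ref{app:setting}. The samples $\xi_k$ are independent copies of $\xi$. The clipping maps satisfy $\|G(x,\alpha)\| \le c_g\|x\|$ and $\|H(x,\alpha)\| \le c_h\|x\|^2$ (Assumption~\ref{ass:clip}). The stochastic gradient is unbiased (Assumption~\ref{ass:unbiased}). Both $\nabla F$ and, in the mean-square sense, $\nabla f$ are $L$-Lipschitz (Assumption~\ref{ass:lip}). Finally, a minimizer $w_*$ of $F$ satisfies
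\begin{equation*}
  \E\big[\|\nabla f(w_*,\xi)\|^2\big] \le \sigma^2
  \qquad\text{and}\qquad
  \sup_{k} \E\big[\|w_k - w_*\|^3\big] \le M
\end{equation*}
(Assumptions~\ref{ass:noise} and~\ref{ass:moment}). All of this is implied by the hypotheses of \citet{WES}. Their interpolation assumption gives $\nabla f(w_*,\xi) = 0$ almost surely, and is therefore covered by the value $\sigma = 0$.

\section{Convergence Analysis}
All results are proved in Appendix~\ref{app:proofs}. They are expressed through
\begin{equation}\label{eq:B}
  p(r) = L\Big(c_h r + \frac{c_g^2}{2}\Big)(\sigma + Lr)^2
  \qquad\text{and}\qquad
  B = p\big(M^{1/3}\big).
\end{equation}
A step of size $\alpha$ taken at distance $r$ from $w_*$ incurs an error of at most $\alpha^2 p(r)$. The next lemma says that, on average, one may calculate as if $r$ were $M^{1/3}$.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:clip}--\ref{ass:moment}, the iterates \eqref{eq:method} satisfy, for every $k \in \N$,
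\begin{equation*}
  \E[F(w_{k+1})] + \alpha_k \E\big[\|\nabla F(w_k)\|^2\big] \le \E[F(w_k)] + \alpha_k^2 B < \infty.
\end{equation*}
\end{lemma}

\begin{remark}\label{rem:constants}
The constants of \citet{WES} are
\begin{align*}
  B_1 &= 2c_hL^3M + 2c_hLM^{1/3}\sigma^2 + c_g^2L^3M^{2/3} + c_g^2L\sigma^2,\\
  B_2 &= c_hL^3M + \tfrac12 c_g^2L^3M^{2/3},
\end{align*}
for bounded noise and for interpolation, respectively. With $m = M^{1/3}$ and $\kappa = L(c_hm + c_g^2/2)$, we have
\begin{equation*}
  B = \kappa(\sigma + Lm)^2, \qquad B_1 = 2\kappa(\sigma^2 + L^2m^2), \qquad B_2 = \kappa L^2m^2.
\end{equation*}
Thus $B \le B_1$ always, and $B = B_2$ when $\sigma = 0$.
\end{remark}

Summing the lemma over $k$ gives the main result, which contains Theorem~4 of \citet{WES}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:clip}--\ref{ass:moment}, the iterates \eqref{eq:method} satisfy, for every $K \in \N$,
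\begin{equation}\label{eq:main}
  \min_{1 \le k \le K} \E\big[\|\nabla F(w_k)\|^2\big]
  \le \frac{F(w_1) - F(w_*) + B\sum_{k=1}^K \alpha_k^2}{\sum_{k=1}^K \alpha_k}.
\end{equation}
Here $B$ may be replaced by $B_1$, and by $B_2$ if $\nabla f(w_*,\xi) = 0$ almost surely. If $\sum_k \alpha_k = \infty$ and $\sum_k \alpha_k^2 < \infty$, the left-hand side tends to $0$ as $K \to \infty$.
\end{theorem}

The two usual choices of step size lead to the rates $\mathcal{O}(1/\ln K)$ and $\mathcal{O}(1/\sqrt K)$, the latter provided that $M$ does not depend on $K$.

\begin{corollary}\label{cor:rates}
Suppose that Assumptions~\ref{ass:clip}--\ref{ass:moment} hold. If $\alpha_k = \beta/(k+\gamma)$ with $\beta,\gamma > 0$, the left-hand side of \eqref{eq:main} is at most
\begin{equation*}
  \frac{1}{\ln\big(1 + \frac{K}{1+\gamma}\big)}
  \bigg(\frac{F(w_1) - F(w_*)}{\beta} + B\,\frac{\beta(2+\gamma)}{(1+\gamma)^2}\bigg).
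\end{equation*}
If $\alpha_1 = \dots = \alpha_K = 1/\sqrt K$, it is at most $(F(w_1) - F(w_*) + B)/\sqrt K$.
\end{corollary}

The same sum controls individual paths, and gives a rate for them too.

\begin{corollary}\label{cor:as}
Suppose that Assumptions~\ref{ass:clip}--\ref{ass:moment} hold, that $\sum_k \alpha_k = \infty$ and that $\sum_k \alpha_k^2 < \infty$. There is an integrable random variable $S$ such that, almost surely,
\begin{equation*}
  \min_{1 \le k \le K} \|\nabla F(w_k)\|^2 \le \frac{S}{\sum_{k=1}^K \alpha_k} \longrightarrow 0
  \qquad\text{as } K \to \infty.
\end{equation*}
\end{corollary}

For a strongly convex objective, Lemma~\ref{lem:step} becomes a recursion for the error in the function values, and the rate improves to $\mathcal{O}(1/k)$.

\begin{theorem}\label{thm:convex}
In addition to Assumptions~\ref{ass:clip}--\ref{ass:moment}, suppose that some $c > 0$ satisfies $\langle \nabla F(v) - \nabla F(w), v - w\rangle \ge c\|v-w\|^2$ for all $v,w \in \R^d$. If $\alpha_k = \beta/(k+\gamma)$ with $1 < 2\beta c \le 1+\gamma$, then for every $k \in \N$,
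\begin{equation*}
  \E[F(w_k)] - F(w_*)
  \le \Big(\frac{1+\gamma}{k+\gamma}\Big)^{2\beta c}\big(F(w_1) - F(w_*)\big)
  + \frac{\beta^2B}{(2\beta c - 1)(k+\gamma)}.
\end{equation*}
\end{theorem}

\begin{remark}\label{rem:printed}
Corollary~5 of \citet{WES} has the same rate as our Corollary~\ref{cor:rates}, but other constants. In particular, its denominator $\ln(K+\gamma+1)$ omits the contribution of the lower limit of an integral, which we retain.

In their Theorem~8, the recursion in the proof shows that the left-hand side should read $\E[F(w_{k+1})] - F(w_*)$ and that $B_i$ should carry a factor $\beta^2$. This factor is necessary. For plain SGD, replacing $(f,\beta)$ by $(\varepsilon f,\beta/\varepsilon)$ leaves the iterates and $\beta c$ unchanged, while it multiplies $F$ by $\varepsilon$ and $B_i$ by $\varepsilon^3$. Theorem~\ref{thm:convex} implies the corrected statement, and removes its factor $\mathrm{e}^{2\beta c/(1+\gamma)}$. Neither issue affects their main theorem.
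\end{remark}

\section{Conclusions}
One inequality, Lemma~\ref{lem:step}, accounts for the convergence of the schemes \eqref{eq:method} in expectation, almost surely and under strong convexity. Interpolation needs no argument of its own, and the error constant is the value of one polynomial at $M^{1/3}$. As in the original theorem, the moment bound on the iterates is a hypothesis. Example~\ref{ex:sharp} shows that it cannot simply be deleted for this class of methods.

\appendix

\section{Elaboration on Proof Strategy}\label{app:strategy}
We explain here which parts of the original argument disappear, and why.

In the proof of their Lemma~1, \citet{WES} estimate the terms containing $H$ and $G$ one at a time. In each, the stochastic gradient is split at $w_*$ by means of $\|a+b\|^2 \le 2\|a\|^2 + 2\|b\|^2$. The factor $2$ survives when $b = 0$, so putting $\sigma = 0$ in $B_1$ only gives $2B_2$. This is why their Lemma~2 has to go through the argument again. The triangle inequality in $L^2$ loses nothing when $b = 0$, and one application of it serves both terms and both noise models.

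Their error bound is then a sum of multiples of $\|w_k - w_*\|^q$ for $q = 0,1,2,3$, and their Lemma~13 supplies the moments of order $1$ and $2$. In the product form \eqref{eq:B}, there are three affine factors, and the third moment is exactly what H\"older's inequality requires for three factors.

The order of the two integrations matters. Applying H\"older's inequality directly to $\E[\|\nabla F(w_k)\|\,\|\nabla f(w_k,\xi_k)\|^2]$ would require a third moment of the stochastic gradient, which is not assumed. We therefore take the $L^2$-norm in $\xi_k$ first and the $L^3$-norm in $w_k$ afterwards.

\section{Setting \& Assumptions}\label{app:setting}
The Euclidean norm and inner product on $\R^d$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a random scalar or vector $Z$, we put $\|Z\|_{L^q} = \E[\|Z\|^q]^{1/q}$. The point $w_1$ and the step sizes $\alpha_k > 0$ are deterministic, $\xi_1,\xi_2,\dots$ are independent copies of $\xi$, and all maps are jointly measurable. Since $w_k$ is a function of $\xi_1,\dots,\xi_{k-1}$, it is independent of $\xi_k$.

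\begin{assumption}[Clipping maps]\label{ass:clip}
There are constants $c_g > 0$ and $c_h \ge 0$ such that the maps in \eqref{eq:method} satisfy $\|G(x,\alpha)\| \le c_g\|x\|$ and $\|H(x,\alpha)\| \le c_h\|x\|^2$ for all $x \in \R^d$ and $\alpha > 0$.
\end{assumption}

\begin{assumption}[Unbiasedness]\label{ass:unbiased}
For every $w \in \R^d$, $\E[\nabla f(w,\xi)] = \nabla F(w)$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:lip}
The function $F$ is differentiable, and there is an $L > 0$ such that, for all $v,w \in \R^d$,
\begin{align*}
  \|\nabla F(v) - \nabla F(w)\| &\le L\|v-w\|,\\
  \|\nabla f(v,\xi) - \nabla f(w,\xi)\|_{L^2} &\le L\|v-w\|.
\end{align*}
\end{assumption}

The second bound holds if $\nabla f(\cdot,\xi)$ has a Lipschitz constant $L_\xi$ with $\E[L_\xi^2] \le L^2$, which is what \citet{WES} assume. The first bound, inserted in $F(w+v) - F(w) = \int_0^1 \langle \nabla F(w+tv), v\rangle\,\mathrm{d}t$, gives the usual descent inequality
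\begin{equation}\label{eq:descent}
  F(w+v) \le F(w) + \langle \nabla F(w), v\rangle + \frac L2\|v\|^2.
\end{equation}

\begin{assumption}[Noise at a minimizer]\label{ass:noise}
There are a global minimizer $w_*$ of $F$ and a $\sigma \ge 0$ with $\|\nabla f(w_*,\xi)\|_{L^2} \le \sigma$.
\end{assumption}

\begin{assumption}[Third moments]\label{ass:moment}
For this $w_*$, there is an $M > 0$ such that $\E[\|w_k - w_*\|^3] \le M$ for all $k \in \N$.
\end{assumption}

The proofs are unchanged if the independent samples $\xi_k$ have different laws, as long as each of them satisfies Assumptions~\ref{ass:unbiased}--\ref{ass:noise} with the same $L$, $\sigma$ and $w_*$.

\section{Example Methods}\label{app:examples}
Neither of the following examples is needed for the proofs. The first is the model case of \citet{WES}.

\begin{example}
For $\lambda > 0$, let $G(x,\alpha)_i = \lambda x_i/(\lambda + \alpha|x_i|)$. Then $H(x,\alpha)_i = x_i|x_i|/(\lambda + \alpha|x_i|)$. Because $\sum_i x_i^4 \le \|x\|^4$, Assumption~\ref{ass:clip} holds with $c_g = 1$ and $c_h = 1/\lambda$.
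\end{example}

The second shows that the error $\alpha^2p(r)$ can be attained, and that the first four assumptions alone do not imply convergence.

\begin{example}\label{ex:sharp}
Let $d = 1$ and $f(w,\xi) = w^2/2$, so that $L = 1$ and $\sigma = 0$. Let $G(x,\alpha) = x\max\{1 - \alpha|x|, -1\}$. Then $H(x,\alpha) = x\min\{|x|, 2/\alpha\}$, and we may take $c_g = c_h = 1$. With $\alpha_k = 1/k$ and $w_1 = 2$, the iterates are $w_k = 2k$. They diverge, and every step satisfies
\begin{equation*}
  F(w_{k+1}) - F(w_k) = 4k + 2 = -\alpha_k|F'(w_k)|^2 + \alpha_k^2\,p(|w_k|).
\end{equation*}
\end{example}

\section{Proofs}\label{app:proofs}

{\renewcommand{\thetheorem}{\ref{lem:step}}
\begin{lemma}
Under Assumptions~\ref{ass:clip}--\ref{ass:moment}, the iterates \eqref{eq:method} satisfy, for every $k \in \N$,
\begin{equation*}
  \E[F(w_{k+1})] + \alpha_k \E\big[\|\nabla F(w_k)\|^2\big] \le \E[F(w_k)] + \alpha_k^2 B < \infty.
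\end{equation*}
\end{lemma}}

\begin{proof}
Fix $w,x \in \R^d$ and write $\alpha = \alpha_k$ and $r = \|w - w_*\|$. Since $\nabla F(w_*) = 0$, we have $\|\nabla F(w)\| \le Lr$. By Assumption~\ref{ass:clip}, the step $v = -\alpha G(x,\alpha)$ satisfies $\|v + \alpha x\| \le c_h\alpha^2\|x\|^2$ and $\|v\| \le c_g\alpha\|x\|$. Hence \eqref{eq:descent} gives
\begin{equation}\label{eq:pointwise}
  F(w+v) + \alpha\langle \nabla F(w), x\rangle \le F(w) + \alpha^2 L\Big(c_hr + \frac{c_g^2}{2}\Big)\|x\|^2.
\end{equation}
Now take $x = \nabla f(w,\xi_k)$. Its mean is $\nabla F(w)$, and $\|x\|_{L^2} \le \sigma + Lr$ by the triangle inequality and Assumptions~\ref{ass:lip} and~\ref{ass:noise}. Therefore
\begin{equation}\label{eq:frozen}
  \E[F(w+v)] + \alpha\|\nabla F(w)\|^2 \le F(w) + \alpha^2p(r).
\end{equation}
As $w_k$ is independent of $\xi_k$ and $F$ is bounded below, integrating \eqref{eq:frozen} against the law of $w_k$ yields the claimed inequality with $\E[p(r_k)]$ in place of $B$, where $r_k = \|w_k - w_*\|$. By H\"older's inequality, the triangle inequality and $\|r_k\|_{L^3} \le M^{1/3}$,
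\begin{equation*}
  \E[p(r_k)] \le L\,\Big\|c_hr_k + \frac{c_g^2}{2}\Big\|_{L^3}\,\|\sigma + Lr_k\|_{L^3}^2 \le p\big(M^{1/3}\big) = B.
\end{equation*}
Finiteness follows by induction on $k$.
\end{proof}

{\renewcommand{\thetheorem}{\ref{thm:main}}
\begin{theorem}
Under Assumptions~\ref{ass:clip}--\ref{ass:moment}, the iterates \eqref{eq:method} satisfy, for every $K \in \N$,
\begin{equation*}
  \min_{1 \le k \le K} \E\big[\|\nabla F(w_k)\|^2\big]
  \le \frac{F(w_1) - F(w_*) + B\sum_{k=1}^K \alpha_k^2}{\sum_{k=1}^K \alpha_k}.
\end{equation*}
Here $B$ may be replaced by $B_1$, and by $B_2$ if $\nabla f(w_*,\xi) = 0$ almost surely. If $\sum_k \alpha_k = \infty$ and $\sum_k \alpha_k^2 < \infty$, the left-hand side tends to $0$ as $K \to \infty$.
\end{theorem}}

\begin{proof}
Sum Lemma~\ref{lem:step} over $k \le K$ and use $F(w_{K+1}) \ge F(w_*)$ to obtain
\begin{equation}\label{eq:sum}
  \sum_{k=1}^K \alpha_k\E\big[\|\nabla F(w_k)\|^2\big] \le F(w_1) - F(w_*) + B\sum_{k=1}^K \alpha_k^2.
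\end{equation}
Dividing by $\sum_{k=1}^K \alpha_k$ gives the bound, and with it the limit. The claims about $B_1$ and $B_2$ follow from Remark~\ref{rem:constants}.
\end{proof}

This completes the proof of the main theorem. The remaining proofs concern the secondary results.

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For $\alpha_k = \beta/(k+\gamma)$, comparison with integrals gives
\begin{equation*}
  \sum_{k=1}^K \alpha_k \ge \beta\ln\frac{K+1+\gamma}{1+\gamma}
  \qquad\text{and}\qquad
  \sum_{k=1}^K \alpha_k^2 \le \frac{\beta^2}{(1+\gamma)^2} + \frac{\beta^2}{1+\gamma}.
\end{equation*}
For $\alpha_k = 1/\sqrt K$, the two sums equal $\sqrt K$ and $1$. Insert these in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
The inequality holds with $S = \sum_{k=1}^\infty \alpha_k\|\nabla F(w_k)\|^2$. By \eqref{eq:sum} and monotone convergence, $\E[S] < \infty$, so $S$ is finite almost surely.
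\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Integrating the convexity hypothesis along the segment from $w$ to $w_*$ and completing the square, we get
\begin{equation*}
  F(w_*) - F(w) \ge \langle \nabla F(w), w_* - w\rangle + \frac c2\|w_* - w\|^2 \ge -\frac{\|\nabla F(w)\|^2}{2c}.
\end{equation*}
Put $e_k = \E[F(w_k)] - F(w_*)$, $a = 2\beta c$, $C = \beta^2B/(a-1)$ and $t = k+\gamma$. Lemma~\ref{lem:step} then gives
\begin{equation*}
  e_{k+1} \le \Big(1 - \frac at\Big)e_k + \frac{(a-1)C}{t^2}
  = \Big(1 - \frac at\Big)\Big(e_k - \frac Ct\Big) + \frac{(t-1)C}{t^2}.
\end{equation*}
The last term is at most $C/(t+1)$. Moreover, $0 \le 1 - a/t \le (t/(t+1))^a$, because $a \le t$ and the convex function $s \mapsto (1+s)^{-a}$ lies above its tangent $1 - as$. Consequently, the bound
\begin{equation*}
  e_k - \frac{C}{k+\gamma} \le \Big(\frac{1+\gamma}{k+\gamma}\Big)^a e_1,
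\end{equation*}
which is clear for $k = 1$, passes from $k$ to $k+1$.
\end{proof}

\end{document}
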